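# The Price of Individual Rating Scales in Latent Order Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent bandits personalize quickly because the mean rewards of every latent state are known. Latent order bandits fix only each state's ranking of the arms, so that users may rate on scales of their own. We ask how much regret this costs. In our model, each of $m$ states is a total order of $k$ Gaussian arms, and the latent bandit assigns means to ranks by a known scale common to all states. Each user distorts this scale by an unknown increasing map whose slopes are within a known factor $\kappa$ of one. For every family of orders and horizon $T$, we turn any latent bandit policy with worst-case regret at most $R\ge1$ into a policy for the distorted problem. The regret bound grows by a polynomial in $\kappa$ and $\log(mT)$, times an explicit price function determined by the scale alone. For $\kappa\ge2$, finely spaced scales and long horizons, some family of orders forces this price up to logarithmic factors. For fixed $\kappa$ and evenly spaced means, regret $R$ becomes $\tilde O(R)$. When the gaps are quantiles of a $\mathrm{Beta}(\beta,\alpha)$ law, it becomes $\tilde O(R^{\max\{1,\beta,\alpha/2\}})$, and this exponent is optimal.

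## 1 Introduction

A recommender system has few interactions in which to learn what a new user likes. It can learn much faster if users fall into known types. In latent bandits (Maillard and Mannor, 2014; Hong et al., 2020), each type, or *state*, comes with its mean rewards, and exploration only has to identify the state.

Users of one type need not give the same ratings, however. One may be generous and another harsh, although they rank the items alike. Mwai et al. (2025) and Carlsson et al. (2026) therefore proposed *latent order bandits* (LOB), in which a state prescribes only an order of the arms. They asked whether this weaker knowledge can match the performance of latent bandits (LB), and their experiments suggest that it often comes close.

The available regret bound does not settle the question. It is $O(\sqrt{\min(k,m)T\log T})$ for every family of total orders, whereas the best latent bandit policy may have only logarithmic regret. An answer must compare the two problems on the *same* family of orders, however easy or hard that family is. How much larger can the optimal regret become when each user has their own rating scale?

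**Contributions.** We study this question for total orders, with a known common scale that users distort by at most a known factor $\kappa$. (i) We define an explicit price function for each scale. For $\kappa\ge2$, finely spaced scales and long horizons, we construct families of orders on which every policy pays this price, up to logarithms (Section 2). (ii) We give a black-box reduction from LOB to LB that pays no more, up to polynomial factors in $\kappa$ and $\log(mT)$ in the price and its argument. It holds for every scale, family and horizon (Section 3). (iii) We show that the price is logarithmic for evenly spaced means and find its exact exponent for all Beta scales. We also give a family on which the reduction has polylogarithmic regret while the algorithms of Carlsson et al. have regret $\Omega(\sqrt T)$ (Section 4).

## 2 Latent order bandits with individual rating scales

An agent plays arms $a_t\in[k]$ for $T$ rounds and observes rewards drawn from $\mathcal N(\mu_{a_t},1)$. With $\mu^*=\max_a\mu_a$, its regret is
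$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T(\mu^*-\mu_{a_t}).$$
Each state $s\in[m]$ is a known total order. We represent it by the bijection $r_s:[k]\to[k]$ that gives the *position* of each arm, with position 1 the best. A *scale* is a known sequence
$$0=g_1\le g_2\le\dots\le g_k\le1,$$
and the *depth* of arm $a$ in state $s$ is $u_s(a)=g_{r_s(a)}$. Throughout, $L=\lceil\log_2(8mT)\rceil$.

**LB instances.** In the latent bandit, $\mu_a=-u_s(a)$ and only $s$ is unknown. All states use the same scale, so they differ only in their orders.

**LOB instances.** For a known $\kappa\ge1$, an LOB instance has means
$$\mu_a=\mu^*-\phi(u_s(a)),\qquad \phi(0)=0,\qquad \frac1\kappa\le\frac{\phi(y)-\phi(x)}{y-x}\le\kappa\quad(0\le x<y\le1).\tag{1}$$
The state $s$, the offset $\mu^*\in\mathbb R$ and the distortion $\phi$ are all unknown.

Let $R_{\rm LB}$ and $R_{\rm LOB}$ be the minimax regrets over these two sets of instances, for a given family, scale and horizon. Clearly $R_{\rm LB}\le R_{\rm LOB}$.

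Some bound on the distortion is needed for the comparison to be informative. Without one, a user can rate all but their favorite arm almost equally. If the family has $q$ distinct best arms, $2\le q\le T$, the classical $\Omega(\sqrt{qT})$ lower bound then applies regardless of the rest of the orders (Lattimore and Szepesvári, 2020, Chapter 15).

### 2.1 The price of a scale

A *window* is a pair $(x,h)$ with $x\in\{g_1,\dots,g_k\}$ and $0<h\le1$. Define
$$N(x,h)=|\{j:|g_j-x|\le h\}|,\qquad \rho(x,h)=\frac{x+h}{h^2},\qquad c(x,h)=\frac1{N(x,h)}\sum_{j=1}^k\frac{g_j}{(|g_j-x|+h)^2}.$$

Roughly, $\rho$ is the regret of estimating the mean of an arm in the window to accuracy $h$. In LB, this reveals the depth of the arm. In LOB it need not, since the window may have been filled by about $N$ unexpected arms and the scale bent to compensate. To catch one of them, the agent must inspect a fraction $1/N$ of all arms, and $c$ is the regret of doing so. The *price* of the scale at regret level $R$ is
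$$P(R)=\max\Big\{1,\ \sup_{(x,h):\ \rho(x,h)\le R}\frac{c(x,h)}{\rho(x,h)}\Big\}.$$
This function is nondecreasing and does not involve the orders. Since $g_j\le x+|g_j-x|$,
$$\frac{g_j}{(|g_j-x|+h)^2}\le\rho(x,h)\quad\text{for all }j,\tag{2}$$
so $P(R)\le k$. Our first result shows that the inspection can be unavoidable.

**Theorem 1.** *Let $\kappa\ge2$ and $g_k=1$. Fix a window $(x,h)$ and write $\rho=\rho(x,h)$, $c=c(x,h)$ and $p=N(x,h)/k$. Suppose that*
$$c\ge256\,\rho\log(ek),\qquad \max_j(g_{j+1}-g_j)\le(ph)^2,\qquad Tg_2\ge c.$$
*Then there is a family of $m\le1/p$ total orders for which, with $C$ an absolute constant,*
$$R_{\rm LB}\le CL^4\rho\qquad\text{and}\qquad R_{\rm LOB}\ge\frac{c}{1024\log(ek)}.$$

*Proof sketch.* The depths of a few arms in the window encode the state in binary, so the latent bandit is easy. A distortion can give these arms the same means in all states. The rest of the window is filled by arms that depend on the state and are otherwise hidden in a large pool. An LOB policy has to find one of them. ∎

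The full proof is in Appendix B. The first condition only excludes windows whose ratio $c/\rho$ is already logarithmic. The other two ask for a finely spaced scale and a long horizon.

## 3 Algorithms

Let $\pi$ be any policy whose regret on every LB instance is at most $R$, where $1\le R\le T$. Our reduction never shows the user's rewards to $\pi$. It runs $\pi$ on simulated rewards, plays the arms that $\pi$ selects, and occasionally tests whether the simulation is right. Set
$$K=2\kappa^2,\quad M=48R,\quad \lambda=256K^2L,\quad \tau=\frac1{8K\lambda M},\quad B=\frac{384K^2}\tau,$$
and let $\Lambda$ be the set of powers of two in $[1/(BT),1]$.

The algorithm keeps a set $S$ of candidate states and works in *phases*. All medians are lower medians over $s\in S$. There are two primitives.

- **Measure**$(a,h)$ plays arm $a$ exactly $\lceil256\kappa^2L/h^2\rceil$ times and returns minus the average reward.
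- **Check**$(f,I)$ takes a function $f$ on $S$ and an interval $I$. If the median of $f$ lies in $I$, the check *passes*. Otherwise it sets $S\leftarrow\{s\in S:f(s)\in I\}$ and ends the phase at once.

A failed check removes at least half of $S$. If $S$ becomes empty, the algorithm plays arbitrarily.

### 3.1 Locating an arm on the scale

The main subproblem is to recover the depth of an arm $a$ without knowing $\phi$. For this, we would like to count the arms that are better than $a$. Algorithm 1 lets the candidate states predict each arm's distance from $a$ and tests the predictions at random. A wrong prediction halves $S$. If few predictions are wrong, the count can be read from them, even though they need not form the order of any state.

---

**Algorithm 1: Locate$(a,h,y)$**, where $y$ is an output of Measure$(a,h)$

1. For every arm $b$, let $\bar d(b)$ be the median of $d_s(b)=u_s(b)-u_s(a)$.
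2. Let $n_-=|\{b:\bar d(b)<-h\}|$ and $n_0=|\{b:|\bar d(b)|\le h\}|$. Note that $n_0\ge1$.
3. Repeat $\lceil4kL/n_0\rceil$ times: draw $b$ uniformly from $[k]$, and for $w=1,\frac12,\dots$ down to the largest power of two not exceeding $\max\{|\bar d(b)|,h\}$:
   - set $z\leftarrow\text{Measure}(b,w)-y$;
   - set $I\leftarrow\{z'/\theta:\ |z'-z|\le w/(4\kappa),\ 1/\kappa\le\theta\le\kappa\}$;
   - call Check$(s\mapsto d_s(b),\,I)$.
4. Return $g_j$ with $j=n_-+\lceil n_0/2\rceil$.

---

### 3.2 A reduction to latent bandits

In each phase, Algorithm 2 simulates $\pi$ on the median depths. We call the resulting sequence of arms a *script*. A scripted arm is audited at precision $h$ with probability proportional to $h^2$. An error of size $h$ is thus detected at about the rate at which it would have been noticed by $\pi$.

Very fine audits are too costly, so we omit them. This creates a difficulty, because $\pi$ knows the best mean and can notice small losses that we would then miss. We therefore run several independent scripts and race them against each other, which requires no knowledge of depths.

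---

**Algorithm 2: Reduction from LOB to LB**

Set $S\leftarrow[m]$. Repeat the following phase, stopping as soon as $T$ rounds have been played.

1. Let $\bar u(a)$ be the median of $u_s(a)$, and let $v(a)=\bar u(a)\mathbf 1[\bar u(a)\ge\tau]$.
2. Simulate $\pi$ independently $L$ times on Gaussian arms with means $-v$. This gives scripts $(a^i_1,\dots,a^i_T)$, $i\in[L]$. Mark them all active, and create an empty table for each $h\in\Lambda$.
3. For steps $t=1,\dots,T$, and for each active script $i$ in turn:
   - **Play** $a=a^i_t$. Draw $\xi^i_t$ and $\zeta^i_t$ independently and uniformly from $(0,1)$.
   - **Audit.** For each $h\in\Lambda$, in decreasing order, with $\xi^i_t\le\lambda h^2$ and $\rho(\bar u(a),h)\le B$:
     - set $y\leftarrow\text{Measure}(a,h)$;
     - if table $h$ has an entry $(y',x')$ with $|y-y'|\le h/(2\kappa)$, set $x\leftarrow x'$; otherwise set $x\leftarrow\text{Locate}(a,h,y)$ and store $(y,x)$;
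     - call Check$(s\mapsto u_s(a),\,[x-2Kh,x+2Kh])$.
   - **Race.** For each $h\in\Lambda$ with $\zeta^i_t\le\lambda h\min\{h,\tau\}$, while $i$ is active:
     - set $y_j\leftarrow\text{Measure}(a^j_t,h)$ for all active $j$;
     - deactivate $i$ if $y_i-y_j>h/(2\kappa)$ for some active $j$.

---

The last active script is never deactivated. A phase without a failed check therefore exhausts the horizon.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds with $A=(\kappa L)^C$. Take any scale, any family of total orders and any horizon $T$. If $\pi$ has regret at most $R\in[1,T]$ on every LB instance, then Algorithm 2 satisfies*
$$\mathrm{Reg}(T)\le AR\cdot P(AR)$$
*on every LOB instance (1). Consequently,*
$$R_{\rm LB}\le R_{\rm LOB}\le A(1+R_{\rm LB})\cdot P\big(A(1+R_{\rm LB})\big).$$

*Proof sketch.* There are at most $L$ phases. A script costs $O(R)$ until it has gathered enough information to tell the simulated model from the true depths. By about that time, an audit ends the phase or a race deactivates the script. Audits and races multiply the cost of the scripts by at most $A\cdot P(AR)$. ∎

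The full proof is in Appendix A. To compare the two theorems, take a window that nearly attains $P(R)$ and meets the conditions of Theorem 1. It yields a family with $R_{\rm LB}\le CL^4R$ and
$$\frac{R_{\rm LOB}}{1+R_{\rm LB}}=\Omega\Big(\frac{P(R)}{L^4\log(ek)}\Big).$$
In this regime, for fixed $\kappa$, the function $P$ is the worst-case ratio between the two minimax regrets, up to polylogarithmic factors in its value and argument.

### 3.3 Time complexity

Each phase simulates $\pi$ exactly $L$ times. Medians take $O(km)$ time per phase and per call to Locate, and each check takes $O(m)$ time. The reduction thus runs in polynomial time whenever $\pi$ does.

## 4 Examples

### 4.1 Beta scales

Let $F$ be the distribution function with density proportional to $t^{\beta-1}(1-t)^{\alpha-1}$ on $[0,1]$, where $\alpha,\beta>0$. For $k\ge2$, the *Beta scale* is
$$g_j=F^{-1}\Big(\frac{j-1}{k-1}\Big).$$
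A large $\beta$ makes very good arms rare, and a large $\alpha$ makes very bad arms rare.

**Corollary 1.** *Consider the Beta scale and let $\eta=\max\{1,\beta,\alpha/2\}$. There is a constant $C=C(\alpha,\beta)$ such that:*

*(a) For all $k,m,T,\kappa$ and every family of total orders,*
$$R_{\rm LOB}\le(\kappa L)^C(1+R_{\rm LB})^\eta.$$

*(b) If $\eta>1$ and $\kappa\ge2$, then for every large enough $R$ there are $k,m,T\le R^C$ and a family of total orders with*
$$R_{\rm LB}\le CR\log^4R\qquad\text{and}\qquad R_{\rm LOB}\ge\frac{R^\eta}{C\log R}.$$

The proof is in Appendix C.

**On evenly spaced scales, orders are nearly as good as means.** The case $\alpha=\beta=1$ is the even spacing used in the synthetic experiments of Carlsson et al. (2026). Here (1) allows every mean vector that follows one of the orders and has consecutive gaps within a factor $\kappa$ of $1/(k-1)$. Since $\eta=1$, one policy handles all these vectors with regret at most $(\kappa L)^C(1+R_{\rm LB})$, whatever the orders are.

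**Both tails matter.** The price is polynomial as soon as $\beta>1$ or $\alpha>2$. In particular, it depends on the scale among the worst arms, which a good policy may play in order to identify the state.

### 4.2 Tiered scales

Suppose that each value of the scale is shared by at least $\epsilon k$ positions, as when items fall into a few large tiers. Then $N(x,h)\ge\epsilon k$ for every window, and (2) gives $P\le1/\epsilon$. Hence $R_{\rm LOB}\le A(1+R_{\rm LB})/\epsilon$ for every family.

### 4.3 Comparison with existing algorithms

The algorithms lobUCB and lobTS (Carlsson et al., 2026), like mUCB and mTS (Hong et al., 2020), play only arms that are optimal in some state. Take the evenly spaced scale with $k\ge5$, the horizon $T=k^2$, and the two orders
$$(1,2,3,4,\dots,k)\qquad\text{and}\qquad(2,1,k,k-1,\dots,3).$$
Arm 3 has depth at most $1/2$ in one state and depth $1$ in the other. Thus $R_{\rm LB}=O(\log T)$, and Corollary 1 gives polylogarithmic LOB regret for fixed $\kappa$.

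For a policy confined to arms 1 and 2, the divergence between the two LB instances is at most $T/(2(k-1)^2)\le1$. By the usual two-point argument, its regret on one of them is $\Omega(T/k)=\Omega(\sqrt T)$.

## 5 Discussion

We have bounded the cost of individual rating scales by a function of the common scale alone, and shown that the bound is nearly attained for finely spaced scales and long horizons. The cost is large when the scale has a thinly populated region in which means are cheap to measure. To our knowledge, no earlier result compares the two minimax regrets for arbitrary families of orders.

Both problems are structured bandits, for which there are asymptotically optimal algorithms and finite-time refinements (Combes et al., 2017; Jun and Zhang, 2020; Wagenmaker and Foster, 2023). The decision-estimation coefficient bounds the minimax regret of a general class from both sides (Foster et al., 2023), including unions of convex classes (Chen and Rakhlin, 2025). These results attach an optimization problem to each class but do not say how its value changes under distortion. Unknown link functions have mainly been studied with linear scores (Kang et al., 2025). Closest in spirit, Rajaraman et al. (2023) use quantiles of the rewards of random actions to complete the burn-in period of ridge bandits without knowing the link. The tail exponent $\beta$ comes from infinitely-armed bandits, where thresholds at 1 and 2 also appear (Wang et al., 2008; Carpentier and Valko, 2015).

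Several ingredients are borrowed. Querying a majority hypothesis until it is refuted is the halving method of exact learning (Littlestone, 1988; Hegedűs, 1995). Running a policy on a reference model outside the class is also central to Foster et al. (2023). Testing an order by random probes recalls Ergün et al. (2000), and choosing the precision at random recalls Rhee and Glynn (2015). Arms that encode the state in binary appear in Jun and Zhang (2020).

**Limitations.** We treat total orders only, and the algorithm needs the scale $g$, the bound $\kappa$ and a policy $\pi$ with a regret guarantee. We do not show how to compute a minimax $\pi$. The comparison is between worst cases over states, and its benchmark gives all states one scale. Theorem 1 does not cover coarse scales, for which $P$ may overstate the cost. Finally, the factor $A$ is large and unoptimized, so the reduction is not meant as a practical method.

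## References

- E. Carlsson, N. Mwai, F. D. Johansson. Latent order bandits. arXiv:2605.07304, 2026.
- A. Carpentier, M. Valko. Simple regret for infinitely many armed bandits. *ICML*, 2015.
- F. Chen, A. Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.
- R. Combes, S. Magureanu, A. Proutiere. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.
- F. Ergün, S. Kannan, S. R. Kumar, R. Rubinfeld, M. Viswanathan. Spot-checkers. *JCSS*, 2000.
- D. J. Foster, N. Golowich, Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.
- T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
- J. Hong, B. Kveton, M. Zaheer, Y. Chow, A. Ahmed, C. Boutilier. Latent bandits revisited. *NeurIPS*, 2020.
- K.-S. Jun, C. Zhang. Crush optimism with pessimism: Structured bandits beyond asymptotic optimality. *NeurIPS*, 2020.
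- Y. Kang, M. Liu, B. Yi, J. Lyu, Z. Zhang, D. Zhou, Y. Li. Single index bandits: Generalized linear contextual bandits with unknown reward functions. arXiv:2506.12751, 2025.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- O.-A. Maillard, S. Mannor. Latent bandits. *ICML*, 2014.
- N. Mwai, E. Carlsson, F. D. Johansson. Latent preference bandits. arXiv:2508.05367, 2025.
- N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025, 2023.
- C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- A. Wagenmaker, D. J. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. *COLT*, 2023.
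- Y. Wang, J.-Y. Audibert, R. Munos. Algorithms for infinitely many-armed bandits. *NeurIPS*, 2008.

## A Proof of the regret bound (Theorem 2)

Fix an LOB instance with state $s^*$, and write $u=u_{s^*}$ and $\ell_a=-\mu_a$. By (1), for any arms $a,b$,
$$\ell_b-\ell_a=\theta\,(u(b)-u(a))\quad\text{for some }\theta\in[1/\kappa,\kappa].\tag{3}$$
The *cost* of playing $a$ is $u(a)$, so regret is at most $\kappa$ times expected cost. In this appendix, $X\lesssim Y$ means $X\le(\kappa L)^CY$ for an absolute constant $C$. In particular, $B\lesssim R$ and $|\Lambda|\lesssim1$.

We analyze an *ideal run*, which differs from the real run in three ways:

- The output of Measure$(a,h)$ is clipped to within $h/(8\kappa)$ of $\ell_a$.
- The output of Locate$(a,h,y)$ is clipped to within $Kh$ of $u(a)$.
- The horizon is ignored, and the run ends when a phase completes all $T$ steps.

We return to the real run at the end.

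### Why does the true state survive?

In Locate, $h\le w$, so $z$ is within $w/(4\kappa)$ of $\ell_b-\ell_a$. By (3), the interval $I$ contains $d_{s^*}(b)$.

In an audit, suppose that the table entry of an arm $a'$ is reused. Then $|\ell_a-\ell_{a'}|\le3h/(4\kappa)$, and so $|u(a)-u(a')|\le h$. Whether or not an entry is reused, we therefore have
$$|x-u(a)|\le2Kh.\tag{4}$$
Thus no check removes $s^*$, and the ideal run has at most $\log_2m+1\le L$ phases.

### What does it cost to locate an arm?

**Lemma 1.** *Condition on the ideal run up to a call of* Locate$(a,h,y)$. *The expected cost of the call is $\lesssim c(u(a),h/K)$. The probability that it returns a value that needs clipping is at most $e^{-2L}$.*

*Proof.* Write $d=d_{s^*}$. Suppose that the check of arm $b$ at level $w$ passes. Then $|\theta d(b)-\theta'\bar d(b)|\le w/(2\kappa)$ for some $\theta,\theta'\in[1/\kappa,\kappa]$. It follows that
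$$|d(b)|\le\kappa^2|\bar d(b)|+\frac w2,\qquad\text{and}\qquad \frac{d(b)}{\bar d(b)}\ge\frac1K\ \text{ if }|\bar d(b)|\ge w.\tag{5}$$
Call $b$ *concordant* if one of the following holds:

- $|\bar d(b)|\le h$ and $|d(b)|\le Kh$;
- $|\bar d(b)|>h$ and $d(b)/\bar d(b)\ge1/K$.

Let $D$ be the number of other arms, which we call *discordant*. By (5) at the last level, drawing a discordant arm ends the phase.

*Correctness.* If $D\ge n_0/2$, the probability of drawing no discordant arm is at most $e^{-2L}$. Suppose instead that $D<n_0/2$. A concordant arm with $\bar d\le h$ has $d\le Kh$, and one with $\bar d\ge-h$ has $d\ge-Kh$. Hence, with $j=n_-+\lceil n_0/2\rceil$,
$$|\{b:d(b)<-Kh\}|\le n_-+D<j\le n_-+n_0-D\le|\{b:d(b)\le Kh\}|.$$
The $j$-th smallest value of $d$ therefore lies in $[-Kh,Kh]$. This value is $g_j-u(a)$, so no clipping is needed.

*Number of draws.* Let $N=N(u(a),h/K)$, the number of arms with $|d(b)|\le h/K$. Each such arm either has $|\bar d(b)|\le h$ or is discordant, so $N\le n_0+D$. If $n_0\ge N/2$, there are at most $10kL/N$ draws. If $D\ge N/2$, the expected number of draws is at most $2k/N$.

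*Cost of a draw.* Let $w\ge h$ be the last level at which a drawn arm $b$ is measured. If $w<1$, the check at level $2w$ passed and $2w>|\bar d(b)|$. Then (5) gives $|d(b)|\le2Kw$, which also holds trivially if $w=1$. Summing over levels, the draw costs
$$\lesssim\frac{u(b)}{w^2}\lesssim\frac{u(b)}{(|d(b)|+h)^2}.$$
Whether a draw takes place is decided before its arm is chosen. The expected total cost is therefore
$$\lesssim\frac kN\cdot\frac1k\sum_b\frac{u(b)}{(|d(b)|+h)^2}\le c(u(a),h/K).\qquad∎$$

### How good is a script?

Fix a phase and condition on the run before it. Let $\delta(a)=|u(a)-v(a)|$. For a script $(a_1,\dots,a_T)$, define
$$U_t=\sum_{t'\le t}u(a_{t'}),\qquad V_t=\sum_{t'\le t}\delta(a_{t'})^2.$$

**Lemma 2.** *Every script satisfies $\mathbb E\sum_{t=1}^Tu(a_t)e^{-LV_{t-1}}\le4R$.*

*Proof.* Let $\mathbb P_v$ and $\mathbb P_u$ be the laws of $\pi$ run on means $-v$ and $-u$. Scripts follow $\mathbb P_v$. Let $Z_1,Z_2,\dots$ be the noise variables under $\mathbb P_v$, and put
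$$Y_t=\sum_{t'\le t}\big(u(a_{t'})-v(a_{t'})\big)Z_{t'}.$$
The likelihood ratio $d\mathbb P_v/d\mathbb P_u$ after $t$ rewards is $\exp(Y_t+V_t/2)$.

Since $\mathbb E_v\exp(LY_t-L^2V_t/2)=1$, Markov's inequality gives $\mathbb P_v(Y_t>1+LV_t/2)\le e^{-L}\le1/T$. Outside this event, the likelihood ratio is at most $e^{1+LV_t}$. The arm $a_t$ is chosen after $t-1$ rewards, so
$$\mathbb E_v\big[u(a_t)e^{-LV_{t-1}}\big]\le e\,\mathbb E_u[u(a_t)]+1/T.$$
Summing over $t$ gives at most $eR+1\le4R$. ∎

### Which errors are detected?

Call an arm $a$ *faint* if $\delta(a)^2\le\min\{u(a)^2,\,2\tau u(a)\}$, and *visible* otherwise. Audits handle visible arms and races handle faint ones.

**Lemma 3.** *Consider the turn of script $i$ at step $t$ of the ideal run, and let $a=a^i_t$.*

*(i) If $a$ is visible and $\xi^i_t\le L\delta(a)^2$, the phase ends during this turn.*

*(ii) The script is deactivated only if $\zeta^i_t\le u(a)/(4M)$.*

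*(iii) Suppose that $a$ is faint, that $\zeta^i_t\le L\delta(a)^2$, and that $u(a)\ge\max\{2u(a^j_t),4/(BT)\}$ for some active $j$. Then during this turn the script is deactivated or the phase ends.*

*Proof.* We omit the argument $a$ from $u,\bar u,\delta$.

(i) Let $\varepsilon=|u-\bar u|$. We claim that a visible arm satisfies
$$\delta\le2\varepsilon\qquad\text{and}\qquad\varepsilon^2\ge\tau(\bar u+\varepsilon)/6.\tag{6}$$
There are three cases.

- If $\bar u<\tau$, then $\delta=u$, and visibility gives $u>2\tau$. Hence $\varepsilon>u/2$ and $\bar u+\varepsilon=u$, so $\varepsilon^2>\tau u/2$.
- If $\bar u\ge\tau$ and $u\ge\bar u/2$, then $\delta=\varepsilon\le u$. Visibility gives $\varepsilon^2>2\tau u$, and $\bar u+\varepsilon\le3u$.
- If $\bar u\ge\tau$ and $u<\bar u/2$, then $\delta=\varepsilon>\bar u/2\ge\tau/2$ and $\bar u+\varepsilon<3\varepsilon$.

This proves (6). A visible arm has $\delta>0$, so $\varepsilon>0$. Let $h$ be the power of two in $[\varepsilon/(8K),\varepsilon/(4K))$. By (6),
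$$\lambda h^2\ge4L\varepsilon^2\ge L\delta^2,\qquad \rho(\bar u,h)\le\frac{64K^2(\bar u+\varepsilon)}{\varepsilon^2}\le B.$$
The second bound implies $h\ge1/B$, so $h\in\Lambda$. The audit thus reaches level $h$ unless the phase ends sooner. At that level, (4) gives $|x-\bar u|\ge\varepsilon-2Kh>2Kh$, and the check fails.

(ii) Deactivation at level $h$ implies $\ell_a-\ell_b>h/(4\kappa)$ for some arm $b$. By (3), $h<2Ku$. Hence $\zeta^i_t\le\lambda\tau h\le2K\lambda\tau u=u/(4M)$.

(iii) Let $h$ be the power of two in $(u/4,u/2]$. Then $h\in\Lambda$, and faintness gives
$$\lambda h\min\{h,\tau\}\ge\lambda\delta^2/16\ge L\delta^2.$$
So the race at level $h$ is run unless the script or the phase has already stopped. By (3), $\ell_a-\ell_{a^j_t}\ge u/(2\kappa)\ge h/\kappa$. Therefore $y_i-y_j\ge3h/(4\kappa)$, and the script is deactivated. ∎

### How long does a script stay active?

Let $G$ be the sum of $u(a^i_t)$ over all pairs $(i,t)$ such that the phase begins step $t$ with script $i$ active.

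**Lemma 4.** $\mathbb E\,G\le L(4eR+1)$.

*Proof.* Draw all the variables $\xi^j_t,\zeta^j_t$ in advance, and note that $6L\tau M\le1$.

For script $j$, let $\sigma_j$ be the first $t$ at which $a^j_t$ is visible and $\xi^j_t\le L\delta(a^j_t)^2$. Set $\sigma_j=T$ if there is no such $t$. Call $j$ a *pacer* if
$$U^j_{\sigma_j}\le M\qquad\text{and}\qquad\zeta^j_t>\frac{u(a^j_t)}{4M}\ \text{ for all }t\le\sigma_j.$$
By Lemma 3(i) and (ii), a pacer stays active throughout the phase, and the phase does not go beyond step $\sigma_j$. Being a pacer depends only on the script and its own variables $\xi,\zeta$. These events are therefore independent across scripts.

*Pacers are common.* We drop the index $j$. Faint arms contribute at most $2\tau U_{t-1}$ to $V_{t-1}$. Given the script, we thus have
$$\mathbb P(\sigma\ge t)\le\exp(-LV_{t-1}+2L\tau U_{t-1}).$$
By Lemma 2,
$$M\,\mathbb P(U_\sigma>M)\le\mathbb E\sum_{t\le\sigma}u(a_t)\mathbf 1[U_{t-1}\le M]\le e\,\mathbb E\sum_tu(a_t)e^{-LV_{t-1}}\le4eR.$$
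So the first pacer condition fails with probability at most $e/12<1/4$. Given that it holds, a union bound shows that the second fails with probability at most $1/4$. Each script is therefore a pacer with probability at least $1/2$.

*A pacer controls the other scripts.* Fix $i$. With probability at most $2^{-(L-1)}\le1/T$, no other script is a pacer. This event adds at most 1 to the expected contribution of $i$ to $G$.

Otherwise, condition on the other scripts and their variables $\xi,\zeta$, and choose a pacer $j\ne i$. Condition also on the arms of script $i$. Call a step $t\le\sigma_j$ *quiet* if $a^i_t$ is faint and $u(a^i_t)<\max\{2u(a^j_t),4/(BT)\}$. Then
$$\sum_{t\text{ quiet}}\delta(a^i_t)^2\le2\tau(2M+4/B)\le6\tau M\le1/L.$$
At every other step $t\le\sigma_j$, Lemma 3(i) or (iii) provides an event that deactivates $i$ or ends the phase. It has probability $\min\{1,L\delta(a^i_t)^2\}$ and depends only on $\xi^i_t$ or $\zeta^i_t$, so these events are independent.

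The conditional probability that the phase begins step $t$ with $i$ active is thus at most $e^{1-LV^i_{t-1}}$. It is zero for $t>\sigma_j$. By Lemma 2, this case adds at most $4eR$. Summing over the $L$ scripts completes the proof. ∎

### What do audits and races cost?

The scripted plays cost at most $G$. Given the past, a race at level $h$ is run in a given turn with probability at most $\lambda h^2$. It costs $\lesssim h^{-2}\sum_{j\text{ active}}u(a^j_t)$. Summing over levels and turns, races cost $\lesssim\mathbb E\,G$ in expectation. The same argument applies to the first measurement at each audit level.

It remains to bound the calls to Locate. The levels audited in a turn form an initial segment of $1,\frac12,\frac14,\dots$. If level $h<1$ is reached, the check at level $2h$ has passed, so (4) gives $|u(a)-\bar u(a)|\le8Kh$. This also holds trivially for $h=1$. Consequently,
$$\rho(u(a),h/K)\le9K^3\rho(\bar u(a),h)\le9K^3B.$$
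Put $P^*=P(9K^3B)$. By Lemma 1, a call has conditional expected cost $\lesssim P^*\rho(u(a),h/K)$. There are two kinds of calls.

- If $u(a)>h$, this cost is $\lesssim P^*u(a)/h^2$. The level is reached with probability at most $\lambda h^2$, so these calls cost $\lesssim P^*\,\mathbb E\,G$ in total.
- If $u(a)\le h$, the cost is $\lesssim P^*B\lesssim P^*R$. The values $y$ stored by such calls at level $h$ lie in an interval of length $\kappa h+h/(4\kappa)$ and are more than $h/(2\kappa)$ apart. So each level has at most $K+2$ completed calls of this kind and at most one interrupted call. Together, they cost $\lesssim P^*R$.

By Lemma 4, the expected cost of a phase is $\lesssim P^*R$.

### Overall regret

There are at most $L$ phases, so the ideal run has expected cost $\lesssim P^*R$.

Couple the real and ideal runs by giving them the same randomness. Every call to Measure or Locate uses at least one round. The runs therefore agree for $T$ rounds unless clipping changes one of the first $T$ outputs of either routine in the ideal run.

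Given the past, a call to Measure needs clipping with probability at most $2e^{-2L}$, by the Gaussian tail bound. For Locate, Lemma 1 gives $e^{-2L}$. The runs thus differ with probability at most $3Te^{-2L}\le1/T$, which adds at most $\kappa$ to the regret.

We conclude that $\mathrm{Reg}(T)\lesssim R\cdot P(9K^3B)$. Since $9K^3B\lesssim R$ and $P$ is nondecreasing, this is the first claim. The second follows by choosing $\pi$ with regret at most $R=\min\{T,1+R_{\rm LB}\}$. ∎

## B Proof of the lower bound (Theorem 1)

Write $N=N(x,h)$ and $\gamma=\max_j(g_{j+1}-g_j)\le(ph)^2$.

### Choosing the pool

Let $\omega_j=g_j/(|g_j-x|+h)^2$, so that $\sum_j\omega_j=Nc$. Let $\omega_{(i)}$ be the $i$-th largest of these numbers. Then $Nc\le\log(ek)\max_i i\,\omega_{(i)}$. Hence there is $\omega>0$ such that $J=\{j:\omega_j\ge\omega\}$ satisfies
$$\frac{Nc}{\log(ek)}\le\omega|J|\le Nc.$$

The function $t\mapsto t/(|t-x|+h)^2$ increases on $[0,x]$, and for $t>x$ its derivative has the sign of $h-x-t$. It is thus unimodal, so $J$ consists of consecutive positions. By (2), $\omega\le\rho$, and therefore $|J|\ge256N$.

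Set $m=\lfloor|J|/(8N)\rfloor$ and $\Theta=m\omega/16$. Since $\rho\ge1$,
$$32\le m\le\frac1{8p},\qquad 1\le\frac c{256\log(ek)}\le\Theta\le c.\tag{7}$$

### Constructing the orders

Let $z=\min\{x+h,1\}$ and $I=[z-h/2,z]$. This interval lies in both $[x-h,x+h]$ and $[h/2,1]$. Let $W=\{j:g_j\in I\}$, so that $|W|\le N$. Since $m\gamma<h/2$, the positions $1,\dots,m$ lie outside $W$.

Let $n=\lceil\log_2m\rceil$, and split $I$ into $n$ cells of length $d=h/(2n)$. By (7), $\gamma\le h/(64m^2)\le d/15$. Each cell therefore has a *left position*, whose depth is between $1/3$ and $2/5$ of the way through the cell. It also has a *right position*, between $3/5$ and $2/3$ of the way.

The set $J\setminus([m]\cup W)$ is a union of at most two intervals and has at least $6Nm$ elements. Choose in it $|W|-n$ disjoint *runs* of $m-1$ consecutive positions each.

There are four kinds of arms, placed as follows in state $s\in[m]$.

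- **Top arms.** There are $m$ of these, labelled $1,\dots,m$. The one labelled $s$ takes position 1, and the others fill positions $2,\dots,m$.
- **Code arms.** There is one per cell. The $i$-th takes the left or right position of its cell, according to the $i$-th bit of $s-1$.
- **Pool arms.** Each run has $m$ arms, labelled $1,\dots,m$. The one labelled $s$ takes an unused position in $W$, and the others fill the run.
- **Fixed arms.** These take the remaining positions, in the same way in all states.

Every position is filled exactly once, so this defines $m$ total orders.

### Why is the latent bandit easy?

The depth of a code arm is at least $d/10$ away from the midpoint of its cell. Play each code arm $\lceil200d^{-2}\log(nT)\rceil$ times and compare its estimated depth with the midpoint. This recovers $s$ with probability at least $1-1/T$. Then play the corresponding top arm.

Code arms have depth at most $x+h$. The regret is therefore $O(n^3\log(nT)\,\rho)=O(L^4\rho)$.

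### Hiding the code

Let $\phi_s$ be the identity outside $I$. On each cell, let it fix the endpoints, send the depth of the code arm in state $s$ to the midpoint, and interpolate linearly. Its slopes lie in $[3/4,3/2]$. With $\Delta_s(a)=\phi_s(u_s(a))$, the means $-\Delta_s$ thus form an LOB instance.

Define a reference vector $\Delta_0$ as follows. It equals 0 on top arms, the cell midpoint on code arms, and the depth on fixed arms. On the arms of a run starting at position $j$, it equals $g_j$.

A pool arm $a$ labelled $s$, whose run starts at $j\in J$, has $\Delta_s(a)\in I$. Hence
$$(\Delta_s(a)-\Delta_0(a))^2\le(|g_j-x|+h)^2\le\Delta_0(a)/\omega.\tag{8}$$
Every other arm has $0\le\Delta_s(a)-\Delta_0(a)\le m\gamma$, and so
$$(\Delta_s(a)-\Delta_0(a))^2\le m\gamma\,\Delta_s(a).\tag{9}$$
Finally, let $\chi(a)=\max\{\Delta_0(a),g_2\}\le1$. Every arm that does not carry the label $s$ satisfies $\Delta_s(a)\ge\chi(a)$.

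### Why is the latent order bandit hard?

Fix any policy, and let $\mathbb P_0$ and $\mathbb P_s$ be its laws under the means $-\Delta_0$ and $-\Delta_s$. Let $\sigma$ be the first round at which the sum of $\chi(a_t)$ reaches $\Theta$. Since $Tg_2\ge c\ge\Theta$, we have $\sigma\le T$. At that round, the sum is at most $2\Theta$.

Let $X_s$ be the part of this sum spent on arms labelled $s$. Fix a state $s$ with $\mathbb E_0X_s\le2\Theta/m$.

Let $\sigma'$ be the earlier of $\sigma$ and the first round at which the sum of $\Delta_s(a_t)$ reaches $\Theta/2$. Let $E$ be the event that $\sum_{t\le\sigma'}\Delta_s(a_t)\ge\Theta/2$. Since $\sum_{t\le\sigma}\Delta_s(a_t)\ge\Theta-X_s$, Markov's inequality gives
$$\mathbb P_0(E)\ge1-4/m\ge3/4.$$

By the chain rule for relative entropy, the divergence from $\mathbb P_0$ to $\mathbb P_s$ of the history up to $\sigma'$ is
$$\frac12\,\mathbb E_0\sum_{t\le\sigma'}\big(\Delta_s(a_t)-\Delta_0(a_t)\big)^2\le\frac12\Big(\frac{\mathbb E_0X_s}\omega+m\gamma\Big(\frac\Theta2+1\Big)\Big)\le\frac12\Big(\frac18+\frac{m^2\gamma\omega}8\Big)\le\frac18.$$
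The first inequality uses (8) and (9). The last uses $m\le1/(8p)$, $\gamma\le(ph)^2$ and $\omega\le\rho\le2/h^2$.

Pinsker's inequality now gives $\mathbb P_s(E)\ge1/2$. By (7), the regret on instance $s$ is at least
$$\frac\Theta4\ge\frac c{1024\log(ek)}.\qquad∎$$

## C Proof of the result for Beta scales (Corollary 1)

In this appendix, constants depend only on $\alpha$ and $\beta$.

### Counting positions in a window

For $x\in[0,1]$ and $0<w\le1$, the Beta probability of $[x-w,x+w]$ is within constant factors of
$$Q(x,w)=w(x+w)^{\beta-1}(1-x+w)^{\alpha-1}.$$
To see this, assume by symmetry that $x\le1/2$. If $w\ge1/4$, both quantities are of constant order. Otherwise the density on the interval is of order $t^{\beta-1}$. Its integral is of order $wx^{\beta-1}$ if $w\le x/2$, and of order $w^\beta$ if $w>x/2$.

The points $F(g_j)$ are evenly spaced, and every window contains its own center. Thus $N(x,w)$ is within constant factors of $1+kQ(x,w)$.

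### Upper bound

Fix a window with $\rho(x,h)\le R$, so that $1/h\le R$. Let $w$ range over $h,2h,4h,\dots$, with the last value capped at 1. Assign each position $j$ to the smallest such $w$ with $|g_j-x|\le w$. Then $|g_j-x|+h\ge w/2$ and $g_j\le x+w$. Hence
$$\frac{c(x,h)}{\rho(x,h)}\le4\sum_w\frac{N(x,w)}{N(x,h)}\cdot\frac{h^2}{w^2}\cdot\frac{x+w}{x+h}\le C\sum_w\frac hw\Big[1+\Big(\frac{x+w}{x+h}\Big)^{\beta}\Big(\frac{1-x+w}{1-x+h}\Big)^{\alpha-1}\Big].$$
Both fractions in the bracket lie in $[1,w/h]$.

- If $x\le1/2$, the second fraction is at most 3. Each term is then $O(h^{-(\beta-1)_+})=O(R^{(\beta-1)_+})$.
- If $x>1/2$, the first fraction is at most 3, and $h^{-2}\le2R$. Each term is then $O(h^{-(\alpha-2)_+})=O(R^{(\alpha/2-1)_+})$.

There are $O(\log 2R)$ terms, so $P(R)\le CR^{\eta-1}\log(2R)$ for $R\ge1$. Part (a) follows from Theorem 2 and $R_{\rm LB}\le T$.

### Lower bound

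If $\eta=\beta$, use the window $(0,1/R)$. Otherwise use the window $(1,R^{-1/2})$. In both cases $\rho\le2R$, and $Q(x,h)$ is of order $R^{-\eta}$.

Take $k=\lceil R^{C'}\rceil$ for a large constant $C'$, so that $p$ is of order $R^{-\eta}$. Then
$$c\ge\frac1{4N(x,h)}\sum_jg_j=\Omega(R^\eta),$$
and $c\le\rho/p$ by (2).

We now verify the three conditions of Theorem 1. The first holds for large $R$ because $\eta>1$. The largest spacing of the scale is $O(k^{-1/\max\{1,\alpha,\beta\}})$, so the second holds when $C'$ is large enough. Since $g_2=\Omega(k^{-1/\beta})$, the horizon $T=\lceil c/g_2\rceil$ meets the third and is polynomial in $R$.

Thus $L$ and $\log(ek)$ are $O(\log R)$, and Theorem 1 gives part (b). ∎
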